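\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}^2}
\newcommand{\M}{\mathrm{M}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[LOCALIZED FORCES THAT DO NO WORK]
{LOCALIZED FORCES THAT DO NO WORK: APPROXIMATE CONTROLLABILITY OF THE 2D CONSTRAINED NAVIER-STOKES EQUATIONS AT SMALL VISCOSITY}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Navier--Stokes equations constrained to the unit energy sphere of mean-zero fields on the torus $\T$. The control is the projection of a force which vanishes outside an open set $\omega$ and does no work at any instant. For every nonempty $\omega$ and every viscosity $\nu\le\nu_0(\omega)$, we prove global approximate controllability in $H^1$, in a time depending on the data and the accuracy. Under a spectral condition on $\omega$ the same holds for all $\nu$. In general the restriction on $\nu$ cannot be removed: given $\nu$, if $\omega$ lies in a small enough disc, then flows starting near the first Stokes eigenspace stay near it forever, however strong the force.
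\end{abstract}

\maketitle

\section{Introduction}
A viscous incompressible fluid can be steered from a very small region. Coron and Fursikov \cite{CF} proved that the Navier--Stokes equations on a closed surface are globally controllable from any open set, in any time and for any viscosity. Recently Buffe, Duca and Parada \cite{BDP} obtained approximate controllability on the torus with finitely many localized profiles, and Liao, L\"u, Wang and Zhang \cite{LLWZ} treated no-slip walls. These results rest on the return method \cite{Cor}, in which the actuator creates a flow of very large energy.

Such flows do not exist for the constrained Navier--Stokes equations. Motivated by \cite{CPR}, Brze\'zniak, Dhariwal and Mariani \cite{BDM} projected the equations onto the tangent spaces of
\[
\M=\{u\in H:|u|=1\},
\]
where $H$ consists of the divergence-free, mean-zero fields in $L^2(\T)$, and proved global well-posedness. Satpathi \cite{Sat} studied an optimal control problem for the resulting system,
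\begin{equation}\label{eq:sat}
y_t+\nu Ay+B(y)=\nu|\nabla y|^2y+U,\qquad U(t)\in T_{y(t)}\M .
\end{equation}
The tangency condition says that the control does no work. Mohan \cite{Moh} enforces it by replacing an arbitrary $U$ with $U-\langle U,y\rangle y$, a field which acts on the whole torus even when $U$ is localized. Both papers concern optimality conditions, and we know of no controllability result for \eqref{eq:sat}.

We keep the condition of \cite{Sat} and ask whether the flow can still be steered from an open set $\omega$. Thus we take
\begin{equation}\label{eq:force}
U=\Pi f,\qquad f=0\ \text{outside }\omega,\qquad \int_\omega f(t)\cdot y(t)\,dx=0,
\end{equation}
with no bound on the size of $f$. Here $\Pi$ is the orthogonal projection onto $H$. It removes constants as well as gradients, so the pressure may have a linear part, which keeps the total momentum zero and does no work.

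In contrast with the unconstrained problem, the answer depends on the viscosity.
\begin{itemize}
\item For every nonempty open $\omega$ there is $\nu_0(\omega)>0$ such that, for $0<\nu\le\nu_0(\omega)$, any state in $H^1\cap\M$ can be steered arbitrarily close to any other in $H^1$. Under a spectral condition on $\omega$ this holds for all $\nu>0$ (Theorem \ref{thm:main}). The time is not prescribed, and in general it cannot be small (Proposition \ref{prop:time}).
\item For every $\nu_1>0$, if $\omega$ lies in a small enough disc and $\nu\ge\nu_1$, then trajectories starting near the first Stokes eigenspace stay near it for all time (Theorem \ref{thm:trap}).
\end{itemize}
Hence a fixed small disc controls the flow at small viscosity and fails to do so at large viscosity. Our $\nu_0(\omega)$ is not explicit, and we do not show that a single critical viscosity separates the two regimes.

To prove controllability we move almost all the energy into a vortex inside $\omega$, in the manner of the energy tanks of passivity-based control \cite{Fra}. The remainder obeys an almost linear equation and can be given the shape of the target. We then dissipate the vortex quickly, and the term $\nu|\nabla y|^2y$ inflates the remainder to unit size.

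The difficult step is the first, since the vortex must gain energy faster than viscosity drains it. We stir the fluid with weak oscillating flows that are irrotational outside $\omega$. Irrotational flows are the tool of \cite{Cor}, and oscillating ones produce steady streaming in \cite{LLWZ}. Here they act through their Stokes drift (cf.\ \cite{CL}), which rearranges the vorticity. The idea of lowering the energy by an additional transport of vorticity is taken from \cite{VCY}. At steady states we use Arnold's second variation \cite{AK}, summed over fine shears as in the theory of transport noise \cite{FGL}. The obstruction for small discs uses a logarithmic cutoff, and is related to the fact that a viscous planar flow ignores a very small obstacle \cite{ILN}.

Section 2 sets up the model. In Section 3 we extract energy from inviscid flows. Section 4 proves controllability, and Section 5 gives the obstructions.

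\section{The controlled constrained equation}
\subsection{General notations}
Let $\T=\mathbb R^2/2\pi\mathbb Z^2$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the scalar product and norm of $L^2$, and $\|\cdot\|_r$ for the norm of $L^r$. The space $V=H\cap H^1$ carries the norm $|\nabla u|$. We put
\[
u^\perp=(-u_2,u_1),\qquad \nabla^\perp=(-\partial_2,\partial_1),\qquad \curl u=\partial_1u_2-\partial_2u_1,
\]
and $\{g_1,g_2\}=\nabla^\perp g_1\cdot\nabla g_2$. On mean-zero functions, $N=(-\Delta)^{-1}$ and $\|\zeta\|_{-1}^2=\langle\zeta,N\zeta\rangle$. If $u\in V$ and $\zeta=\curl u$, then $u=-\nabla^\perp N\zeta$, $|u|=\|\zeta\|_{-1}$ and $|\nabla u|=|\zeta|$. Constants $C$ may change from line to line.

\subsection{Operators and known results}
The Stokes operator $A=-\Delta$ has domain $H\cap H^2$, and its two smallest eigenvalues are $1$ and $2$. Let $B(u,v)=\Pi(u\cdot\nabla v)$ and $B(u)=B(u,u)$. For $u\in D(A)$,
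\begin{equation}\label{eq:B}
B(u)=\Pi\big((\curl u)\,u^\perp\big),\qquad \langle B(u),u\rangle=\langle B(u),Au\rangle=0 .
\end{equation}
Set $X_T=H^1(0,T;H)\cap L^2(0,T;D(A))$. We use three known facts.
\begin{itemize}
\item[(K1)] For $U=0$ and $y(0)\in V\cap\M$, equation \eqref{eq:sat} has a solution which lies in every $X_T$ and stays on $\M$ \cite[Theorem 1.1]{BDM}.
\item[(K2)] For every nonempty open $O\subset\T$ there is $c>0$ such that $\int_O\psi^2\ge c|\psi|^2$ for all eigenfunctions $\psi$ of $\Delta$, whatever the eigenvalue \cite{Jaf,BBZ}.
\item[(K3)] If $\zeta_t+u\cdot\nabla\zeta=\nu\Delta\zeta$ with $u$ smooth and divergence-free, then $\|\zeta(t)\|_\infty\le C(1+(\nu t)^{-1/2})|\zeta(0)|$ with an absolute constant. This is Nash's estimate \cite{Nash}; the drift drops out of its proof.
\end{itemize}

\subsection{The control model}
Fix a nonempty open set $\omega\subset\T$.

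\begin{definition}
An \emph{admissible trajectory} is a function $y\in X_T$ with values in $\M$ such that
\begin{equation}\label{eq:main}
y_t+\nu Ay+B(y)=\nu|\nabla y|^2y+\Pi f
\end{equation}
for some $f\in L^2((0,T)\times\T)$ vanishing outside $\omega$. We then call $y(T)$ \emph{reachable} from $y(0)$. The system is \emph{approximately controllable} if, from each $y_0\in V\cap\M$, the states reachable in finite time are dense in $V\cap\M$ for the norm of $V$.
\end{definition}

Equation \eqref{eq:main} gives $\frac12\frac{d}{dt}|y|^2=\nu|\nabla y|^2(|y|^2-1)+\langle f,y\rangle$. So for $y(0)\in\M$, staying on $\M$ is equivalent to the last condition in \eqref{eq:force}.

After a translation, $\omega$ contains a small open disc $\omega_0$ centred at $0$. Define
\[
\mathcal G=\{g\in C^\infty(\T):\supp\Delta g\subset\omega_0\},\qquad
\mathcal P=\nabla^\perp\mathcal G,\qquad \mathcal D=\nabla^\perp C_c^\infty(\omega).
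\]
For $g\in\mathcal G$ the function $\Delta g$ has mean zero, so it is the curl of a field $f\in C_c^\infty(\omega_0)$, and $\nabla^\perp g=\Pi f$. Hence every element of $\mathcal P+\mathcal D$ has the form $\Pi f$ with $f\in C_c^\infty(\omega)$. This space is invariant under $A$.

A \emph{stirring} on $[0,T]$ is a smooth curve $p$ in a finite-dimensional subspace of $\mathcal P$ which vanishes near $0$ and $T$. A \emph{protocol} is a triple $(p,b,h)$, where $p$ is a stirring, $b$ is a smooth curve in the unit sphere of a finite-dimensional subspace of $\mathcal D$, and $h$ is a smooth force vanishing outside $\omega$. For $|u|<1$ and $|b|=1$, let
\[
\alpha(u,b)=-\langle u,b\rangle+\sqrt{\langle u,b\rangle^2+1-|u|^2}
\]
be the positive root of $|u+\alpha b|=1$. Note that $1-|u|\le\alpha\le1+|u|$. To a protocol we attach the equation
\begin{equation}\label{eq:q}
\begin{cases}
q_t+\nu Aq+B(q)+\Pi(\zeta p^\perp)=\nu|\nabla y|^2q+\Pi h,\qquad \zeta=\curl q,\\
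y=q+p+\alpha(q+p,b)\,b.
\end{cases}
\end{equation}
The field $\alpha b$ is the vortex that stores the energy. We also allow the feedback $h=-\chi q$, where $\chi$ is a smooth function vanishing outside $\omega$. The vorticity satisfies
\begin{equation}\label{eq:zeta}
\zeta_t+(q+p)\cdot\nabla\zeta=\nu\Delta\zeta+\nu|\nabla y|^2\zeta+\curl h .
\end{equation}

\begin{lemma}\label{lem:lift}
Let $q(0)\in V$ and $|q(0)|<1$. Then \eqref{eq:q} has a unique strong solution, which continues as long as $\max(|q|,|q+p|)$ stays away from $1$. The function $y$ is an admissible trajectory. Moreover, $\ell=|\nabla y|^2-|\nabla q|^2$ satisfies $|\ell|\le2|Ap|+4|Ab|$, and
\begin{align}
\tfrac12\tfrac{d}{dt}|q|^2+\nu(1-|q|^2)|\nabla q|^2&=\nu\ell|q|^2+\langle h-\zeta p^\perp,q\rangle,\label{eq:en}\\
\tfrac12\tfrac{d}{dt}|\nabla q|^2+\nu(1-|q|^2)|Aq|^2&\le\nu\ell|\nabla q|^2+\langle\nabla h,\nabla q\rangle.\label{eq:ens}
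\end{align}
\end{lemma}

\begin{proof}
The terms added to the Navier--Stokes equations are locally Lipschitz from $V$ to $H$ where $|q+p|<1$. The usual contraction argument gives a unique local solution in $X_t$, which is smooth for positive times by parabolic regularity. Put $v=p+\alpha b$. Then $\ell=\langle q+y,Av\rangle$, which gives the bound on $\ell$. Testing \eqref{eq:q} with $q$ gives \eqref{eq:en}. Testing \eqref{eq:zeta} with $\zeta$ and using $|\nabla q|^4\le|q|^2|Aq|^2$ gives \eqref{eq:ens}, which excludes blow-up in $V$.

By \eqref{eq:B}, the expression $y_t+\nu Ay+B(y)-\nu|\nabla y|^2y$ equals
\[
\big(v_t+\nu Av-\nu|\nabla y|^2v\big)+\Pi\big(h+(\curl y)\,y^\perp-\zeta(q+p)^\perp\big).
\]
The first bracket is an $L^2$ curve in a finite-dimensional subspace of $\mathcal P+\mathcal D$. The second vanishes outside $\omega$, where $y=q+p$ and $\curl y=\zeta$. Finally $|y|=1$ by the choice of $\alpha$.
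\end{proof}

For $q\in V$ with $|q|<1$ and $b\in\mathcal D\cap\M$, put
\[
Y(q,b)=q+\alpha(q,b)\,b .
\]
A protocol leads from $Y(q(0),b(0))$ to $Y(q(T),b(T))$. The shape of the vortex can be changed at almost no cost.

\begin{lemma}\label{lem:switch}
For such $q,b$ and any $b'\in\mathcal D\cap\M$, there are $q_n\to q$ in $V$ such that $Y(q_n,b')$ is reachable from $Y(q,b)$.
\end{lemma}

\begin{proof}
Take $p=h=0$ and run through a fixed smooth path from $b$ to $b'$ in time $\tau$. The bound on $\ell$ does not depend on $\tau$, so $|q(t)|\le e^{Ct}|q(0)|$ and $|\nabla q(t)|\le e^{Ct}|\nabla q(0)|$. For small $\tau$ the solution therefore exists on $[0,\tau]$, and $q_t$ is bounded in $V'$. Thus $q(\tau)\to q(0)$ weakly in $V$ as $\tau\to0$. The bound on $|\nabla q(\tau)|$ makes the convergence strong.
\end{proof}

\section{The stirred Euler equations}
For $a\in[0,1]$ and a stirring $p$, consider
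\begin{equation}\label{eq:euler}
\zeta_t+(aq+p)\cdot\nabla\zeta=0,\qquad q=-\nabla^\perp N\zeta,
\end{equation}
with bounded mean-zero initial vorticity. Yudovich's theory \cite{Yud} applies unchanged, because the extra term in the estimate for a difference $v$ of velocities satisfies $|\langle(\curl v)p^\perp,v\rangle|\le\|\nabla p\|_\infty|v|^2$. There is a unique solution with bounded vorticity, and every norm $\|\zeta\|_r$ is conserved. Uniqueness and the Arzel\`a--Ascoli theorem give the following stability property for a solution $q$ on $[0,T]$.
\begin{itemize}
\item[(S)] Let $a_n\to a$ and $q_n(0)\to q(0)$ in $H$. Suppose that on $[0,T_n]\subset[0,T]$ the functions $\curl q_n$ are uniformly bounded and solve \eqref{eq:euler}, with $a_n$ and the same $p$, up to errors tending to zero in $L^\infty(0,T_n;H^{-2})$. Then $\sup_{t\le T_n}|q_n-q|\to0$.
\end{itemize}

\subsection{Brackets of irrotational flows}
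Let $\Xi$ be the linear span of the fields $\nabla^\perp\{g,\tilde g\}$ with $g,\tilde g\in\mathcal G$. The next lemma is in the spirit of Calder\'on's density theorem for products of harmonic gradients \cite{Cal}.

\begin{lemma}\label{lem:dense}
The space $\Xi$ is dense in $H\cap C^\infty$ for the topology of $C^\infty$.
\end{lemma}

\begin{proof}
It suffices to show that a distribution $S$ annihilating all these brackets $\{g,\tilde g\}$ is constant. Take $\tilde g\in C_c^\infty(\omega_0)$, and $g\in C_c^\infty(\omega_0)$ equal to $x_1$ or $x_2$ near $\supp\tilde g$. This shows that $S$ is constant in $\omega_0$. Brackets have mean zero, so after subtracting this constant we may assume that $S$ is supported in $Z=\T\setminus\omega_0$.

View $\T$ as a complex torus and let $z_0\in Z$. Choose $n$ with $-z_0/n\in\omega_0$. Since $z_0+n(-z_0/n)=0$, Abel's theorem provides an elliptic function $\Phi$ with a simple zero at $z_0$, a zero of order $n$ at $-z_0/n$, a pole of order $n+1$ at $0$, and no other zeros or poles. Once cut off near $0$, the powers of $\Phi$ and $\bar\Phi$ belong to $\mathcal G+i\mathcal G$. Near $Z$,
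\[
\{\Phi^{j+1},\bar\Phi^{k+1}\}=-2i(j+1)(k+1)\,\Phi'\overline{\Phi'}\,\Phi^j\bar\Phi^k,\qquad j,k\ge0 .
\]
Therefore $S$ annihilates $\Phi'\overline{\Phi'}\,(\varphi\circ\Phi)$ for every polynomial $\varphi$ in two real variables, and by approximation for every $\varphi\in C^\infty(\mathbb C)$. On a compact neighbourhood of $Z$, the only zero of $\Phi$ is the simple zero $z_0$. So on this neighbourhood every test function supported close enough to $z_0$ has the above form. Hence $S=0$ near $z_0$, and $S=0$.
\end{proof}

\begin{lemma}\label{lem:neg}
Let $\zeta_0\neq0$ be bounded with mean zero, and let $\psi=N\zeta_0$. There is $\xi\in\Xi$ such that
\[
\mathcal Q(\xi):=\int\zeta_0\,(\xi\cdot\nabla)^2\psi\,dx+\|\dv(\zeta_0\xi)\|_{-1}^2<0 .
\]
\end{lemma}

\begin{proof}
Add the values of $\mathcal Q$ at the four fields $(0,\cos jx_1)$, $(0,\sin jx_1)$, $(\cos jx_2,0)$ and $(\sin jx_2,0)$. The integrals add up to $\int\zeta_0\Delta\psi=-|\zeta_0|^2$. In terms of the coefficients $c_k$ of $\zeta_0$ in the orthonormal Fourier basis, the other terms add up to
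\[
\sum_{k_2\ne0}\frac{k_2^2\,|c_k|^2}{(k_1+j)^2+k_2^2}+\sum_{k_1\ne0}\frac{k_1^2\,|c_k|^2}{k_1^2+(k_2+j)^2}.
\]
This tends to zero as $j\to\infty$ by dominated convergence. So $\mathcal Q$ is negative at some smooth field in $H$. As $\mathcal Q$ is continuous on $C^1$, Lemma \ref{lem:dense} finishes the proof.
\end{proof}

\subsection{Extraction of energy}
\begin{lemma}\label{lem:local}
Let $a\in[0,1]$ and $\delta>0$, and let $q(0)\ne0$ have bounded vorticity $\zeta_0$. There is a stirring $P$ on $[0,1]$ with $|P|\le\delta$ such that, for all small $\tau>0$, the solution of \eqref{eq:euler} with $p(t)=P(t/\tau)$ satisfies $|q(\tau)|<|q(0)|$.
\end{lemma}

\begin{proof}
Put $\psi=N\zeta_0$ and $J(\theta,g_1,g_2)=\int\theta\{g_1,g_2\}\,dx$. Call $\zeta_0$ \emph{steady} if $J(\zeta_0,\psi,g)=0$ for all $g\in H^1$. If $\zeta_0$ is not steady, Lemma \ref{lem:dense} gives $\xi\in\Xi$ with $\int\zeta_0\,\xi\cdot\nabla\psi<0$. If it is steady, take $\xi$ from Lemma \ref{lem:neg}.

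\emph{Step 1. The stirring.} Write $\xi=\nabla^\perp\sum_i\{g_i,\tilde g_i\}$. Choose disjoint open intervals $I_i\subset(0,1)$ and mean-zero functions $\gamma_i,\tilde\gamma_i\in C_c^\infty(I_i)$ with $\int\gamma_i\tilde\gamma_i'=1$. Set
\[
G(s)=\sum_i\big(\gamma_i(s)g_i+\tilde\gamma_i(s)\tilde g_i\big),\qquad P=\nabla^\perp G' .
\]
Then $\int_0^1G\,ds=0$ and $\frac12\nabla^\perp\int_0^1\{G,G'\}\,ds=\xi$. Multiplying $G$ by a small number multiplies $\xi$ by its square, so we may assume that $|P|\le\delta$.

Let $\eta_s$ be the area-preserving flow given by $\partial_s\eta_s=\tau P(s)\circ\eta_s$ and $\eta_0=\mathrm{id}$. For smooth $g$,
\[
g\circ\eta_s=g+\tau\{G(s),g\}+\tau^2\int_0^s\{G,\{G',g\}\}\,ds'+O(\tau^3).
\]
At $s=1$, integration by parts and the Jacobi identity turn the integral into $\xi\cdot\nabla g$. Hence, in every $C^k$,
\begin{equation}\label{eq:eta}
\eta_s=\mathrm{id}+\tau\nabla^\perp G(s)+O(\tau^2),\qquad \eta_1=\mathrm{id}+\tau^2\xi+O(\tau^3).
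\end{equation}

\emph{Step 2. The moving frame.} Put $\theta(s)=\zeta(\tau s)\circ\eta_s$ and $N_s\theta=\big(N(\theta\circ\eta_s^{-1})\big)\circ\eta_s$. Since $\eta_s$ preserves brackets, \eqref{eq:euler} becomes
\begin{equation}\label{eq:theta}
\langle\partial_s\theta,g\rangle=a\tau J(\theta,g,N_s\theta),\qquad g\in H^1 .
\end{equation}
On mean-zero functions, $N_s$ is the inverse of $-\dv\big((D\eta_s^TD\eta_s)^{-1}\nabla\big)$. It is symmetric and depends smoothly on $(\tau,s)$ as an operator $H^{-1}\to H^1$ and $L^4\to W^{2,4}$. By \eqref{eq:eta},
\[
N_s=N+\tau L_s+O(\tau^2),\qquad N_1=N+\tau^2\tilde L+O(\tau^3),
\]
where $L_s$ is linear in $G(s)$. Consequently the curve $\varphi(s)=\int_0^sL_{s'}\zeta_0\,ds'$ in $W^{2,4}$ satisfies $\varphi(0)=\varphi(1)=0$.

We have $|q(\tau)|^2=\langle\theta(1),N_1\theta(1)\rangle$. Taking $g=N_1\theta$ in \eqref{eq:theta}, we obtain
\begin{equation}\label{eq:split}
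|q(\tau)|^2=E(\tau)+2\tau^2I(\tau),
\end{equation}
where
\[
E(\tau)=\|\zeta_0\circ\eta_1^{-1}\|_{-1}^2,\qquad
I(\tau)=a\int_0^1J(\theta,N_1\theta,m)\,ds,\qquad m=\frac{N_s-N_1}{\tau}\,\theta .
\]
By \eqref{eq:theta}, $\|\theta-\zeta_0\|_{-1}\le C\tau$. Since $\|\theta\|_4=\|\zeta_0\|_4$, it follows that $\theta\to\zeta_0$ in $L^4$, uniformly in $s$. Thus
\begin{equation}\label{eq:conv}
N_1\theta\to\psi,\quad m\to\varphi'\quad\text{in }W^{2,4},\qquad \{N_1\theta,m\}\to\{\psi,\varphi'\}\quad\text{in }H^1 .
\end{equation}
In particular $I(\tau)\to aJ(\zeta_0,\psi,\varphi(1)-\varphi(0))=0$.

\emph{Step 3. Expansion of $E$.} Write $\partial_\tau\eta_1=v_\tau\circ\eta_1$, so that $\dv v_\tau=0$ and $v_\tau=2\tau\xi+O(\tau^2)$. The function $\zeta^\tau=\zeta_0\circ\eta_1^{-1}$ tends to $\zeta_0$ in $L^4$ and satisfies $\partial_\tau\zeta^\tau=-\dv(\zeta^\tau v_\tau)$. Hence
\[
E'(\tau)=2\int\zeta^\tau v_\tau\cdot\nabla N\zeta^\tau\,dx,\qquad
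\frac{\zeta^\tau-\zeta_0}{\tau^2}\to-\dv(\zeta_0\xi)\ \text{ in }H^{-1}.
\]
So $E(\tau)=|q(0)|^2+2\tau^2\int\zeta_0\,\xi\cdot\nabla\psi+o(\tau^2)$. With \eqref{eq:split}, this proves the lemma when $\zeta_0$ is not steady.

From now on let $\zeta_0$ be steady. The field $v_\tau$ is a skew gradient plus a constant, and $\int\zeta_0\nabla\psi=0$. Therefore $\int\zeta_0v_\tau\cdot\nabla\psi=0$, and
\begin{align*}
E'(\tau)&=2\langle\zeta^\tau-\zeta_0,v_\tau\cdot\nabla N\zeta^\tau\rangle+2\int\zeta_0v_\tau\cdot\nabla N(\zeta^\tau-\zeta_0)\,dx\\
&=4\tau^3\mathcal Q(\xi)+o(\tau^3).
\end{align*}
Thus $E(\tau)=|q(0)|^2+\tau^4\mathcal Q(\xi)+o(\tau^4)$. It remains to prove that $I(\tau)=o(\tau^2)$.

\emph{Step 4. The response of the fluid.} Let $d=\theta-\zeta_0$. As $\zeta_0$ is steady, \eqref{eq:theta} reads
\begin{equation}\label{eq:d}
\langle\partial_sd,g\rangle=a\tau\big[J(d,g,\psi)+J(\theta,g,Nd)+J(\theta,g,(N_s-N)\theta)\big].
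\end{equation}
Take $g=Nd$, whose gradient is uniformly bounded. The second term in the bracket vanishes, and the third is at most $C\tau\|d\|_{-1}$. For the first, integration by parts gives
\[
J(d,g,\psi)=\sum_i\int\partial_ig\,\{g,\partial_i\psi\}\,dx\le C\|\nabla^2\psi\|_4\|\nabla g\|_{8/3}^2\le C\|d\|_{-1}^{3/2}.
\]
So $D=\max_s\|d\|_{-1}$ obeys $D^2\le C\tau D^{3/2}+C\tau^2D$, whence $D\le C\tau^2$.

For a fixed smooth $g$, the first two terms in the bracket of \eqref{eq:d} are now $O(\tau^2)$, and the third is $\tau J(\zeta_0,g,\varphi')+o(\tau)$. Hence $\tau^{-2}d(s)$ converges weakly in $H^{-1}$ to the element $w(s)$ given by
\[
\langle w(s),g\rangle=aJ(\zeta_0,g,\varphi(s)),\qquad g\in H^1 .
\]
Note that $w(0)=w(1)=0$.

\emph{Step 5. Cancellation.} Steadiness gives
\[
J(\theta,N_1\theta,m)=\langle d,\{N_1\theta,m\}\rangle+J\big(\zeta_0,Nd+(N_1-N)\theta,m\big).
\]
By \eqref{eq:conv}, Step 4 and dominated convergence,
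\[
\lim_{\tau\to0}\frac{I(\tau)}{\tau^2}=\int_0^1\big[a^2\beta(\varphi',\varphi)+\langle w',Nw\rangle+aJ(\zeta_0,\tilde L\zeta_0,\varphi')\big]\,ds,
\]
where $\beta(g_1,g_2)=J(\zeta_0,\{\psi,g_1\},g_2)$. The form $\beta$ is bounded on $W^{2,4}$. It is symmetric, since the Jacobi identity gives
\[
\beta(g_1,g_2)-\beta(g_2,g_1)=J(\zeta_0,\psi,\{g_1,g_2\})=0 .
\]
The integrand is therefore the derivative of
\[
\tfrac12a^2\beta(\varphi,\varphi)+\tfrac12\|w\|_{-1}^2+aJ(\zeta_0,\tilde L\zeta_0,\varphi),
\]
which vanishes at $s=0$ and $s=1$. The limit is zero.
\end{proof}

\begin{proposition}\label{prop:euler}
Let $a\in[0,1]$ and $\delta>0$, and let $q(0)\in H$ have bounded vorticity. There are $T>0$ and a stirring $p$ on $[0,T]$ such that the solution of \eqref{eq:euler} satisfies
\begin{equation}\label{eq:budget}
|p(t)|\le\delta,\qquad |q(t)|<|q(0)|+\delta\qquad(0\le t\le T),
\end{equation}
and $|q(T)|<\delta$.
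\end{proposition}

\begin{proof}
Let $\mathcal R$ be the set of final states of all stirrings, of any duration, that satisfy \eqref{eq:budget}. Its elements have uniformly bounded vorticity, so its closure in $H$ is compact. This closure contains $q(0)$. Let $q_*$ be one of its elements of least norm, and suppose that $q_*\ne0$.

Apply Lemma \ref{lem:local} to $q_*$. The resulting solution has $|q_t|\le C$ uniformly in $\tau$. For small $\tau$ its norm stays below $|q_*|+\delta/2\le|q(0)|+\delta/2$ and ends below $|q_*|$. Fix such a $\tau$, and apply the same stirring to an element of $\mathcal R$ close to $q_*$. By (S), \eqref{eq:budget} still holds and the final norm is still less than $|q_*|$. This contradicts minimality. Hence $q_*=0$.
\end{proof}

\section{Approximate controllability}
Define
\begin{align*}
\lambda_{\rm in}&=\inf\{|\nabla b|^2:b\in\mathcal D\cap\M\},\\
\lambda_{\rm out}&=\inf\{|\nabla u|^2:u\in V\cap\M,\ u=0\text{ in }\omega\},
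\end{align*}
with $\inf\emptyset=\infty$. Fix $b_*\in\mathcal D\cap\M$ and put $\lambda_*=|\nabla b_*|^2$. If $\lambda_{\rm in}<\lambda_{\rm out}$, we choose $b_*$ with $\lambda_*<\lambda_{\rm out}$.

\subsection{Storing the energy}
\begin{lemma}\label{lem:first}
There is $\rho\in(0,1)$, depending only on $\omega$, such that for every $\nu>0$ and $y_0\in V\cap\M$ some state $Y(q,b_*)$ with $|q|\le\rho$ is reachable from $y_0$.
\end{lemma}

\begin{proof}
Along the free solution (K1), the function $\mu=|\nabla y|^2$ satisfies $\mu'=-2\nu|Ay-\mu y|^2$. Hence $|Ay-\mu y|\to0$ along some $t_n\to\infty$. The states $y(t_n)$ are bounded in $D(A)$, and a subsequence converges to an eigenfunction $e=\nabla^\perp\psi\in\M$. Here $-\Delta\psi=\lambda\psi$, $\lambda\ge1$ and $\lambda|\psi|^2=1$.

Fix $\chi\in C_c^\infty(\omega)$ with $\chi\ge0$ and $\chi=1$ on a disc. The field $v=\nabla^\perp(\chi\psi)$ satisfies $|v|\le C$, and $\langle e,v\rangle=\lambda\int\chi\psi^2\ge c$ by (K2). Put $b=v/|v|$. For large $n$ we have $\alpha_0=\langle y(t_n),b\rangle>c_0$, where $c_0>0$ depends only on $\omega$. Then $y(t_n)=Y(q,b)$ with $q=y(t_n)-\alpha_0b$, and $|q|^2=1-\alpha_0^2<1-c_0^2=:\rho^2$. Now apply Lemma \ref{lem:switch}.
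\end{proof}

In the next two lemmas, $\delta=(1-\rho)/4$.

\begin{lemma}\label{lem:wait}
There is $K$, independent of $\nu$, with the following property. If $q_0\in V$ and $|q_0|\le\rho$, then from $Y(q_0,b_*)$ one can reach a state $Y(q_1,b_*)$ with $q_1$ smooth, $|q_1|\le(1+\delta)|q_0|$ and $\|\curl q_1\|_\infty\le K|q_0|$.
\end{lemma}

\begin{proof}
Use the protocol $(0,b_*,0)$, for which $|\ell|\le\Lambda=4|Ab_*|$. Define $\vartheta$ by $e^{2\Lambda\vartheta}=1+\delta$, and let $T=2\vartheta/\nu$. By \eqref{eq:en}, $|q|\le(1+\delta)|q_0|\le\rho+\delta$ on $[0,T]$. Integrating \eqref{eq:en}, we find
\[
\nu\int_0^T|\zeta|^2dt\le C|q_0|^2,\qquad \nu\int_0^T|\nabla y|^2dt\le C,
\]
with $C$ independent of $\nu$. So $|\zeta(t_1)|\le C|q_0|$ at some $t_1\in(0,T/2)$. By \eqref{eq:zeta}, we can apply (K3) on $[t_1,T]$ to the function $\zeta\exp(-\nu\int_0^t|\nabla y|^2)$. This gives the claim with $q_1=q(T)$.
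\end{proof}

\begin{lemma}\label{lem:half}
There is $\nu_0(\omega)>0$ with the following property. If $\nu\le\nu_0(\omega)$, $q_0\in V$ and $|q_0|\le\rho$, then from $Y(q_0,b_*)$ one can reach a state $Y(q_1,b_*)$ with $|q_1|\le\frac12|q_0|$.
\end{lemma}

\begin{proof}
Suppose that this fails for $\nu_n\to0$ and data of norms $a_n\in(0,\rho]$. Apply Lemma \ref{lem:wait} to these data, call the resulting fields $q_n(0)$, and write $\hat q_n=q_n/a_n$ and $\hat\zeta_n=\curl\hat q_n$. Then $|\hat q_n(0)|\le1+\delta$ and $\|\hat\zeta_n(0)\|_\infty\le K$. Along a subsequence, $a_n\to a$ and $\hat q_n(0)\to\hat q(0)$ in $H$. Proposition \ref{prop:euler} gives a stirring $p$ on some $[0,T]$ and a solution $\hat q$ of \eqref{eq:euler} with $|p|\le\delta$, $|\hat q|<1+2\delta$ and $|\hat q(T)|<\delta$.

Solve \eqref{eq:q} from $q_n(0)$ with the protocol $(p,b_*,0)$. Then
\[
\partial_t\hat\zeta_n+(a_n\hat q_n+p)\cdot\nabla\hat\zeta_n=\nu_n\Delta\hat\zeta_n+\nu_n|\nabla y_n|^2\hat\zeta_n .
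\]
Let $[0,T_n]\subset[0,T]$ be the largest interval on which $\|\hat\zeta_n\|_\infty\le2K$ and $|\hat q_n|\le1+3\delta$. On it $|q_n|+|p|\le\rho(1+3\delta)+\delta<1$, so the solution does not break down, and $|\nabla y_n|\le C$. The maximum principle gives $\|\hat\zeta_n\|_\infty\le Ke^{C\nu_nT}$, and (S) gives $\sup_{t\le T_n}|\hat q_n-\hat q|\to0$. For large $n$ neither bound defining $T_n$ is attained. Hence $T_n=T$ and $|\hat q_n(T)|<\delta<\frac12$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:store}
Suppose that $\nu\le\nu_0(\omega)$ or $\lambda_{\rm in}<\lambda_{\rm out}$. From every $y_0\in V\cap\M$ one can reach states $Y(q,b_*)$ with $|\nabla q|$ arbitrarily small.
\end{proposition}

\begin{proof}
By Lemmas \ref{lem:first} and \ref{lem:wait}, it suffices to start with $|q|\le\rho$ and make $|q|$ arbitrarily small. If $\nu\le\nu_0(\omega)$, iterate Lemma \ref{lem:half}.

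In the other case, take $\varepsilon>0$ with $\lambda_*+2\varepsilon<\lambda_{\rm out}$, and a smooth $\chi$ which is positive in $\omega$ and zero elsewhere. The embedding $V\subset H$ is compact, so for some $C_1\ge0$,
\[
|\nabla q|^2+C_1\langle\chi q,q\rangle\ge(\lambda_*+2\varepsilon)|q|^2,\qquad q\in V .
\]
With $p=0$ and $b=b_*$, the relation $|q+\alpha b_*|=1$ yields
\[
\ell=\lambda_*(1-|q|^2)+2\alpha\langle q,(A-\lambda_*)b_*\rangle .
\]
The last term is at most $C\langle\chi q,q\rangle^{1/2}$. For $|q|\le(1+\rho)/2$, Young's inequality gives
\[
\ell|q|^2\le(\lambda_*+\varepsilon)(1-|q|^2)|q|^2+C_2\langle\chi q,q\rangle .
\]
Choose $h=-\nu(C_1+C_2)\chi q$. Then \eqref{eq:en} implies $\frac{d}{dt}|q|^2\le-2\nu\varepsilon(1-|q|^2)|q|^2$, and $|q|\to0$.
\end{proof}

\subsection{Releasing the energy}
\begin{lemma}\label{lem:release}
Let $\nu>0$, and let $q_0\in V$ with $0<|q_0|<1$. Then $e=q_0/|q_0|$ is a limit in $V$ of states reachable from $Y(q_0,b_*)$.
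\end{lemma}

\begin{proof}
Fix $R\in(|q_0|,1)$ and choose $b_n\in\mathcal D\cap\M$ with $|\nabla b_n|\to\infty$. By Lemma \ref{lem:switch} we reach $Y(q_n(0),b_n)$ with $q_n(0)\to q_0$ in $V$. Continue with the protocol $(0,b_n,0)$, and write $q_n=\Gamma_nv_n$ with $\Gamma_n=\exp(\nu\int_0^t|\nabla y_n|^2)$. Then
\[
\partial_tv_n+\nu Av_n+\Gamma_nB(v_n)=0 .
\]
By \eqref{eq:B}, $|\nabla v_n|$ is nonincreasing and $\frac{d}{dt}|v_n|^2\ge-C$. So for large $n$ we have $|v_n|\ge|q_0|/2$ up to a time $t_*$ independent of $n$. As long as $t\le t_*$ and $|q_n|\le R$,
\[
\Gamma_n\le2/|q_0|,\qquad |\nabla q_n|\le C,\qquad |\nabla y_n|\ge(1-R)|\nabla b_n|-C .
\]
The first and third bounds force $|q_n|$ to reach $R$ at a time $t_n\to0$. On $[0,t_n]$ the derivative $\partial_tv_n$ is bounded in $V'$, so $v_n(t_n)\to q_0$ in $V$ as in Lemma \ref{lem:switch}. Hence $q_n(t_n)\to Re$ in $V$.

Use Lemma \ref{lem:switch} again to pass to $b=\pm b_*$, with the sign for which $\langle e,b\rangle\ge0$. We obtain reachable states converging in $V$ to $Y(Re,b)=Re+\alpha b$, where $0<\alpha\le\sqrt{1-R^2}$. Finally let $R\to1$.
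\end{proof}

\subsection{The controllability theorem}
\begin{theorem}\label{thm:main}
Let $\omega\subset\T$ be nonempty and open. There is $\nu_0(\omega)>0$ such that the system \eqref{eq:sat}--\eqref{eq:force} is approximately controllable for $0<\nu\le\nu_0(\omega)$. That is, for all $y_0,y_1\in V\cap\M$ and $\varepsilon>0$ there are $T>0$ and an admissible trajectory with
\[
y(0)=y_0,\qquad |\nabla(y(T)-y_1)|<\varepsilon .
\]
If $\lambda_{\rm in}<\lambda_{\rm out}$, the same holds for every $\nu>0$.
\end{theorem}

\begin{proof}
For $h\in C_c^\infty((0,1)\times\omega)$, let $z$ solve
\[
z_t+\nu Az=\nu\lambda_*z+\Pi h,\qquad z(0)=0 .
\]
The states $z(1)$ are dense in $V$. Indeed, if $\phi\in V'$ annihilates them, then $e^{-\nu tA}\phi$ vanishes in $\omega$ for $0<t<1$. This field is real analytic in $x$, so $\phi=0$. Choose $h$ such that $z(1)/|z(1)|$ is within $\varepsilon/2$ of $y_1$ in $V$.

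For small $\sigma>0$, use Proposition \ref{prop:store} to reach $Y(q(0),b_*)$ with $|\nabla q(0)|\le\sigma^2$. Then run the protocol $(0,b_*,\sigma h)$ for one unit of time. By \eqref{eq:ens}, $q=O(\sigma)$ in $C([0,1];V)\cap L^2(0,1;D(A))$. Hence $\alpha=1+O(\sigma)$, $|\nabla y|^2=\lambda_*+O(\sigma)$, and $B(q)=O(\sigma^2)$ in $L^2(0,1;H)$. The difference $q-\sigma z$ thus solves the linear equation with initial value and source of size $O(\sigma^2)$, and
\[
q(1)=\sigma z(1)+O(\sigma^2)\quad\text{in }V .
\]
For small $\sigma$, the distance in $V$ from $q(1)/|q(1)|$ to $y_1$ is less than $\varepsilon$. Lemma \ref{lem:release} completes the proof.
\end{proof}

The force is zero during the initial free evolution, after which all states are smooth. So $f$ can be taken piecewise smooth, and $U$ is bounded in $V$, as required in \cite{Sat}. Ladyzhenskaya's inequality gives $\lambda_{\rm out}\ge c/\operatorname{area}(\T\setminus\omega)$. The spectral condition therefore holds, for instance, when $\omega$ is the complement of a small closed disc.

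\section{Obstructions to controllability}
\subsection{Minimal time}
As for the heat equation under a state constraint \cite{LTZ}, control takes a positive time.

\begin{proposition}\label{prop:time}
Let $\phi\in\M$ be smooth and vanish in $\omega$; such fields exist if $\overline\omega\ne\T$. Every admissible trajectory starting from $\phi$ satisfies $\langle y(t),\phi\rangle>0$ for $t<(\nu|A\phi|+\|\nabla\phi\|_\infty)^{-1}$. In particular it cannot approach $-\phi$ before that time.
\end{proposition}

\begin{proof}
The function $m=\langle y,\phi\rangle$ starts at $1$. As long as it is nonnegative,
\[
m'=\nu|\nabla y|^2m-\nu\langle y,A\phi\rangle+\langle y\cdot\nabla\phi,y\rangle\ge-\nu|A\phi|-\|\nabla\phi\|_\infty .\qedhere
\]
\end{proof}

\subsection{Small control regions}
Let $P_1$ be the orthogonal projection onto the first eigenspace of $A$. The control can make $|\nabla y|$ as large as it likes, so the enstrophy is of no use as a Lyapunov function. We truncate it in frequency and then make it blind to $\omega$.

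\begin{theorem}\label{thm:trap}
For all $\nu_1>0$ and $\varepsilon\in(0,1)$ there are $r,\delta>0$ with the following property. If $\nu\ge\nu_1$ and $\omega$ lies in a disc of radius $r$, then every admissible trajectory, of any duration, with $|(I-P_1)y(0)|\le\delta$ satisfies $|(I-P_1)y(t)|<\varepsilon$ for all $t$.
\end{theorem}

\begin{proof}
After rescaling time and $f$, the equation is $y_t=F(y)+\Pi f$, where
\[
F(y)=-Ay+\mu y-\nu^{-1}B(y),\qquad \mu=|\nabla y|^2 .
\]
For an integer $n\ge3$ define the operators
\[
R=\min(A,n^2)-1,\qquad K=n^2-1-R=\max(n^2-A,0).
\]
The operator $K$ has finite rank.

\emph{Step 1. The truncated enstrophy.} For $y\in D(A)\cap\M$ write $y=e+w$ with $e=P_1y$, and put $D=\langle(A-1)w,Rw\rangle$. Then $Ry=Rw$, and
\[
|w|^2\le\mu-1\le D,\qquad |w|^2\le\langle Rw,w\rangle\le n^2|w|^2 .
\]
Let $Lw=B(e,w)+B(w,e)$. Since $\langle F(y),y\rangle=0$ and $B(e)=0$,
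\begin{equation}\label{eq:FK}
\langle F(y),Ky\rangle=D-(\mu-1)\langle Rw,w\rangle+\nu^{-1}\langle Lw+B(w),Rw\rangle .
\end{equation}
We have $(\mu-1)\langle Rw,w\rangle\le n^2|w|^2D$ and
\[
|\langle B(w),Rw\rangle|=|\langle B(w),Kw\rangle|\le|w|^2\|\nabla Kw\|_\infty\le C_n|w|D .
\]

Next, expanding $\langle B(u),(A-1)u\rangle=0$ at $u=e$ gives $\langle Lv,(A-1)v\rangle=0$ for all $v\in D(A)$. Split $w=w_1+w_2+w_3$ according to the frequencies $|k|\le n-1$, $n-1<|k|\le n$ and $|k|>n$. As $R=A-1$ on the first two parts, $\langle L(w_1+w_2),R(w_1+w_2)\rangle=0$. The operator $L$ changes $|k|$ by at most $1$, so $w_1$ and $w_3$ do not interact. Moreover $|Lv|\le C|\nabla v|$. With $w'=w_2+w_3$ we obtain
\[
|\langle Lw,Rw\rangle|\le Cn^2|\nabla w'|\,|w'|\le Cn|\nabla w'|^2\le\frac{C_0}{n}D,
\]
where $C_0$ is an absolute constant.

Fix $n\ge\max(3,4C_0/\nu_1)$. We may decrease $\varepsilon$ so that $n^2\varepsilon^2+C_n\varepsilon/\nu_1\le\frac14$, and we set $\delta=\varepsilon/(2n)$. For $\delta\le|w|\le\varepsilon$ we have $\mu\ge1+\delta^2$, and \eqref{eq:FK} gives
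\begin{equation}\label{eq:coercive}
\langle F(y),Ky\rangle\ge\tfrac12(\mu-1)\ge\tfrac14\delta^2\mu .
\end{equation}

\emph{Step 2. Removing the disc.} Centre the disc at $0$. Take a smooth $\chi$ equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$, and put $\chi_r(x)=\chi(\log|x|/\log r)$. Its derivatives of order $j=1,2$ are supported in $r\le|x|\le\sqrt r$ and bounded by $C|x|^{-j}/|\log r|$. For smooth $\psi$ with $\psi(0)=0$, it follows that
\[
|\nabla^2(\chi_r\psi)|^2\le Cr+\frac{C}{|\log r|}\longrightarrow0\qquad(r\to0).
\]
Write $K=\sum_j\kappa_j\langle\cdot,e_j\rangle e_j$, a finite sum over eigenfunctions $e_j=\nabla^\perp\psi_j$ with $\psi_j(0)=0$. Let $\tilde K$ be obtained by replacing each $e_j$ with $\nabla^\perp((1-\chi_r)\psi_j)$. Then $\tilde K$ is symmetric, the fields in its range vanish in $\omega$, and $\gamma=\|\tilde K-K\|_{\mathcal L(H,V)}$ tends to zero with $r$.

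\emph{Step 3. The barrier.} Put $W=n^2-1-\langle\tilde Ky,y\rangle$, which differs from $\langle Rw,w\rangle$ by at most $\gamma$. The control does not enter its derivative, because $\langle f,\tilde Ky\rangle=0$. Ladyzhenskaya's inequality gives $\|F(y)\|_{V'}\le C\mu$, with $C$ depending only on $\nu_1$. By \eqref{eq:coercive},
\[
\tfrac12W'=-\langle F(y),\tilde Ky\rangle\le\big(C\gamma-\tfrac14\delta^2\big)\mu\qquad\text{when }\delta\le|w|\le\varepsilon .
\]
Choose $r$ so that $C\gamma\le\delta^2/4$ and $\gamma\le\varepsilon^2/4$. If $|w|$ reached $\varepsilon$, there would be a time interval on which it passes from $\delta$ to $\varepsilon$ while staying between these values. On it $W$ is nonincreasing, so
\[
\varepsilon^2-\gamma\le n^2\delta^2+\gamma=\tfrac14\varepsilon^2+\gamma .
\]
This contradicts the choice of $r$.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:trap} together give the dependence on the viscosity announced in the introduction.

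\begin{corollary}
There is $r_0>0$ such that, for every open disc $\omega$ of radius at most $r_0$, the system \eqref{eq:sat}--\eqref{eq:force} is approximately controllable for $0<\nu\le\nu_0(\omega)$ and is not approximately controllable for $\nu\ge1$.
\end{corollary}

\end{document}
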